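# Never Below Target: Exact Validity in Online Group-wise Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial online conformal prediction with overlapping groups, bounded scores, horizon $T$ and miscoverage level $\delta\le 1/2$. Existing guarantees keep each group's coverage near $1-\delta$ but let it fall below. We give a deterministic algorithm under which no group is below target at any round of any stream. If the group indicators span a space of dimension $d\le\delta T$, a group with $n$ members is over-covered by $O(\sqrt{\delta d\log(T)/n})$, and its average pinball regret is of the same order. The guarantee extends to all $[0,1]$-valued covariate shifts in a $d$-dimensional space, with a total tolerance of $\epsilon$ errors and $\log(T/\epsilon)$ in place of $\log T$.

Against an adaptive adversary and for large $T$, the worst-case over-coverage bound for shifts is optimal, including the logarithm. For $m$ groups and $64m\le\delta T\le 2^{m-7}$, the minimax number of excess covered rounds is $\Theta(\sqrt{\delta mT})$, whereas approximate coverage depends only logarithmically on $m$. Finally, an arbitrary family of groups admits exact validity with vanishing over-coverage if and only if its chain length is finite.

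## 1. Introduction

Conformal prediction turns a black-box model into a set-valued predictor that contains the true label at a prescribed rate $1-\delta$. Its classical guarantee has no error term: for exchangeable data, coverage is at least $1-\delta$ at every sample size. For i.i.d. data, Gibbs, Cherian and Candès (2025) proved this inequality simultaneously on overlapping groups, and more generally under every covariate shift from a finite-dimensional class.

For adversarial streams, Lyu and Cheung (2026) set out the corresponding goal in three parts. Each group should be covered at rate at least $1-\delta$, that rate should approach $1-\delta$, and the sets should be informative. Their theorem addresses the second part, as do the other online coverage bounds for overlapping groups that we know of. Such two-sided bounds allow a group to stay below target for the entire run.

The first requirement alone is met by always returning every label. The difficulty is to combine it with the other two. A group can afford a miss only after it has built up a surplus of covered rounds, and a surplus built for one group adds to the over-coverage of the groups that overlap it. We meet all three requirements, measuring informativeness by pinball loss, and we determine what exactness costs.

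### 1.1. Main Contributions

Throughout, scores lie in $[0,1]$ and $\delta\le1/2$.

**Exact Validity on Every Stream.** Theorem 3.1 is a pathwise counterpart of the theorem of Gibbs, Cherian and Candès. It protects, at every round, every group whose indicator lies in a given $d$-dimensional space. There can be $2^d$ such groups. Over-coverage and regret on a group with $n$ members both vanish at rate $\tilde O(\sqrt{\delta d/n})$. Real-valued shifts are protected up to a total tolerance $\epsilon$, at a cost logarithmic in $1/\epsilon$. The general algorithm takes time exponential in $d$, and we give cheaper versions for groups.

**Matching Lower Bounds.** An adaptive adversary can force the surplus of Theorem 3.1, logarithm included, for affine shifts on a cube and large $T$ (Theorem 4.2). For $m$ listed groups and $64m\le\delta T\le2^{m-7}$, the optimal surplus is $\Theta(\sqrt{\delta mT})$ (Theorems 3.3 and 4.1). Exactness thus changes the dependence on the number of groups from $\sqrt{\log m}$ to $\sqrt m$.

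**The Role of Group Structure.** Theorem 3.4 characterizes the families, finite or infinite, for which exact validity is compatible with vanishing over-coverage.

Concluding remarks are in Appendix A, and proofs are in Appendices B–D.

### 1.2. Related Works

Gibbs and Candès (2021) introduced adaptive conformal inference. Online group-wise guarantees are due to Gupta et al. (2021), Bastani et al. (2022), Ramalingam et al. (2025) and Angelopoulos et al. (2025). Counting errors in rounds, Lyu and Cheung (2026) state a bound of order $\min\{\sqrt{mT},2^m\}$ for Normalized-GCACI, and ask for a better dependence on $m$ or on the group structure. We do not rely on their bound. Bharti et al. (2026) obtain $O(\sqrt{\delta n\log(mT)}+\log(mT))$ for a group with $n$ members. All these bounds are two-sided.

The closest work on exactness is by Liu (2026), who imposes our constraint on a single group and determines its cost in set size for i.i.d. data. Gui et al. (2026) also study the cost of enforcing marginal coverage.

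Our threshold search is defensive forecasting (Vovk et al., 2005). Our barrier is the characteristic function of a cone, known from interior-point methods (Güler, 1996; Bubeck and Eldan, 2015). Its use here resembles the barrier and leverage methods of spectral sparsification (Batson et al., 2012; Cohen et al., 2016). The lower bounds build on the quadratic-potential adversaries of balancing games (Spencer, 1977; Bárány, 1979).

**Notation.** We write $x_+=\max\{x,0\}$ and identify a group with its indicator. Logarithms are natural unless marked. The letter $C$ and the symbols $O,\Theta$ refer to universal constants, and $\tilde O$ hides logarithms.

## 2. Model

We use the protocol of Lyu and Cheung (2026). Fix $\delta\in(0,1/2]$ and a horizon $T$ with $\delta T\ge2$. A family $\mathcal G$ of subsets of the feature space $\mathcal X$ is given, and it contains $G_0=\mathcal X$. Round $t$ proceeds as follows.

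1. The adversary reveals $X_t\in\mathcal X$.
2. The learner selects $q_t\in[-1,1]$ and outputs all labels with score at most $q_t$.
3. The adversary reveals the score $S_t\in[0,1]$ of the true label.

The adversary may use the whole history. The choice $q_t=1$ always covers, and $q_t=-1$ always misses. Let $o_t=\mathbf 1\{S_t>q_t\}$ and $e_t=\delta-o_t$. For a weighting $f:\mathcal X\to[0,1]$, define its size and its *surplus* by

$$N_t(f)=\sum_{s\le t}f(X_s),\qquad W_t(f)=\sum_{s\le t}f(X_s)\,e_s .$$

The empirical coverage under the covariate shift $f$ is $1-\delta+W_t(f)/N_t(f)$. An algorithm is **exactly valid** if $W_t(G)\ge0$ for all $G\in\mathcal G$, all $t\le T$ and all streams.

Coverage alone can be arranged by mixing full and empty sets, so we also control the pinball loss

$$\rho(q,S)=\delta(q-S)_++(1-\delta)(S-q)_+ .$$

A *reference predictor* $h$ announces a threshold $h_t\in[0,1]$ before step 2. It may be a fixed function of $X_t$, or another online method clipped to $[0,1]$. Since $e_s$ is a subgradient of $\rho(\cdot,S_s)$ at $q_s$,

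$$\mathrm{Reg}_t(f,h):=\sum_{s\le t}f(X_s)\big[\rho(q_s,S_s)-\rho(h_s,S_s)\big]\le\sum_{s\le t}f(X_s)\,e_s\,(q_s-h_s). \tag{1}$$

## 3. Algorithm: Exact-GCP

The algorithm has two parts. A *margin rule* selects $u_t\in[0,1]$ and lowers the miscoverage target for round $t$ to $\delta_t=\delta(1-u_t)$. A *threshold search* then tracks this moving target against a finite set of *tests*. In each round, a test $z$ supplies a continuous function $z_t:[-1,1]\to[-1,1]$, determined before the threshold is chosen.

> **Algorithm 1: Exact-GCP**
>
> **Input:** a margin rule, and tests with initial weights $M_0(z)=1$.
>
> **For** $t=1,\dots,T$:
>
> 1. Receive $X_t$ and the reference thresholds. Compute $u_t$ and $\delta_t$.
> 2. For $o\in\{0,1\}$, let $\Phi_t(q,o)=\sum_z M_{t-1}(z)\exp\big(z_t(q)(\delta_t-o)-\delta z_t(q)^2\big)$.
> 3. If $u_t=1$ or $\Phi_t(1,0)\le\Phi_t(1,1)$, play $q_t=1$. Otherwise, if $\Phi_t(-1,1)\le\Phi_t(-1,0)$, play $q_t=-1$. Otherwise play a root of $\Phi_t(q,0)=\Phi_t(q,1)$, which exists by continuity.
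> 4. Observe $o_t$, and let $M_t(z)$ be the summand of $z$ in $\Phi_t(q_t,o_t)$.

**The barrier margin.** Let $\mathcal F$ be a $d$-dimensional space of bounded functions on $\mathcal X$ that contains the constants. Write $\mathcal F_1=\{f\in\mathcal F:0\le f\le1\}$.

Take a basis $(f_i)$ and points $x_1,\dots,x_d$ at which $|\det(f_i(x_j))|$ is at least half its supremum. By Cramer's rule there is a map $\phi:\mathcal X\to[-2,2]^d$ such that every $f\in\mathcal F$ satisfies

$$f(x)=\langle\theta,\phi(x)\rangle,\qquad \theta=(f(x_1),\dots,f(x_d)).$$

Let $K\subseteq\mathbb R^d_+$ be the closed convex cone of those $\theta$ that represent nonnegative functions. The constant function $1$ lies in its interior. Fix $\epsilon\in(0,1]$, and set

$$w_0=\tfrac{\epsilon}{d}(1,\dots,1),\qquad w_t=w_{t-1}+e_t\phi(X_t),\qquad Z(w)=\int_K e^{-\langle\theta,w\rangle}\,d\theta .$$

The margin rule is

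$$\ell_t=\frac1{Z(w_{t-1})}\int_K\langle\theta,\phi(X_t)\rangle\, e^{-\langle\theta,w_{t-1}\rangle}\,d\theta,\qquad u_t=\min\{1,4\ell_t\}. \tag{2}$$

The quantity $\ell_t$ normalizes the query by the surplus available to it. For example, if $\mathcal F$ is spanned by the cells of a partition, then $\ell_t=1/(W_{t-1}(G)+\epsilon/d)$ for the cell $G$ containing $X_t$.

**Theorem 3.1.** *Suppose $\delta T\ge d$. Let $\mathcal H$ be a finite set of reference predictors, and let*

$$D=d\log(\delta T/\epsilon)+\log(1+|\mathcal H|).$$

*Run Algorithm 1 with margin (2) and the tests of Appendix B.3. On every stream, for all $t\le T$ and all $f\in\mathcal F_1$:*

*(a) **Validity.** $W_t(f)\ge-\epsilon$. If $f$ takes no value in $(0,\epsilon)$, in particular if $f$ is the indicator of a group, then $W_t(f)\ge0$.*

*(b) **Tightness.** $W_t(f)\le C\sqrt{\delta D\,N_t(f)}$.*

*(c) **Efficiency.** $\mathrm{Reg}_t(f,h)\le C\sqrt{\delta D\,N_t(f)}+2\epsilon$ for every $h\in\mathcal H\cup\mathcal F_1$. The term $2\epsilon$ can be omitted for indicators.*

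For groups, take $\mathcal F=\operatorname{span}\mathcal G$, $\epsilon=1$ and one reference predictor. Every group with $n$ members so far then satisfies

$$1-\delta\ \le\ \text{coverage}\ \le\ 1-\delta+C\sqrt{\delta d\log(T)/n}.$$

This includes unlisted groups in the span, such as complements and disjoint unions. Because the statement is pathwise, the group and the time may be chosen after seeing the data.

Part (c) also bounds width. By the identity $S+\rho(q,S)/\delta=q+(S-q)_+/\delta$ (Rockafellar and Uryasev, 2000), the average of $(q_s)_+$ over the group is at most the average of $h_s+(S_s-h_s)_+/\delta$, plus $C\sqrt{D/(\delta n)}$.

A positive tolerance is necessary for real-valued shifts. If $f(x)=x$ and $X_t=2^{t-T}$, any miss makes $W_t(f)$ negative.

The key to the theorem is that the margins are square-summable, even though they protect a continuum of weightings.

**Lemma 3.2.** *In the setting of Theorem 3.1, $\ \delta\sum_{t\le T}u_t^2\le CD$.*

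Once the fluctuations controlled by the tests are removed, a round with margin $u_t$ raises the barrier $-\log Z(w_t)$ by order $\delta u_t^2$. The barrier is logarithmically homogeneous, so it can rise by only $O(D)$ in total. Cauchy–Schwarz then bounds the added coverage on any $n$ rounds by $O(\sqrt{\delta Dn})$.

For a list of groups, a simpler margin removes the logarithm from the worst-case bound.

**Theorem 3.3.** *Suppose $|\mathcal G|=m\le\delta T$, and fix a reference predictor $h$. A deterministic algorithm with $3m$ tests guarantees, for all $G\in\mathcal G$ and $t\le T$,*

$$0\le W_t(G)\le16\sqrt{\delta mT},\qquad \mathrm{Reg}_t(G,h)\le19\sqrt{\delta mT}.$$

To treat arbitrary families, call $x_1,\dots,x_c$ a *chain* if each $x_j$ belongs to a group that contains none of $x_1,\dots,x_{j-1}$. The supremum of such $c$ is the *chain length* of $\mathcal G$. This parameter appears in sparsification (Brakensiek and Guruswami, 2025) and is a form of the eluder dimension (Russo and Van Roy, 2013).

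**Theorem 3.4.** *Let $\mathcal G$ have $m\le\infty$ groups and chain length $c$, and fix a reference predictor $h$. If $c<\infty$, there is an exactly valid deterministic algorithm with*

$$\max\{W_t(G),\mathrm{Reg}_t(G,h)\}\le20\sqrt{\delta cB\,N_t(G)}$$

*for all $G\in\mathcal G$ and $t\le T$, where $B=O(\min\{\log(m\log T),\,c\log T\})$. If $c\ge T$, there is a stream on which every exactly valid algorithm covers all $T$ rounds.*

*Hence, for fixed $\delta$, exact validity with worst-case surplus $o(T)$ is possible if and only if $c<\infty$.*

## 4. Lower Bounds: The Price of Exactness

The adversaries below choose $X_t$ from past coverage outcomes alone, and they succeed for every sequence of outcomes. The bounds therefore apply to randomized algorithms and to any scores, including i.i.d. uniform ones. They need validity only at the final round.

**Theorem 4.1.** *Let $\mathcal X=\{0,1\}^{m-1}$, with groups $G_0$ and $\{x:x_i=1\}$. Let the integer $P\ge1$ and the real number $R\ge1$ satisfy*

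$$128PR^2\le\delta T,\qquad P+\log_2R+7\le m .$$

*An adaptive adversary can force some group $G$ to end with $W_T(G)<-R$ or $W_T(G)\ge PR$.*

Suppose $64m\le\delta T\le2^{m-7}$, and take $P=\lfloor m/2\rfloor$ and $R=\sqrt{\delta T/(128P)}$. Some group then ends with

$$W_T(G)<-\tfrac18\sqrt{\delta T/m}\qquad\text{or}\qquad W_T(G)\ge\tfrac1{20}\sqrt{\delta mT}.$$

So the surplus in Theorem 3.3 is optimal in this range. Tolerating a deficit of $\frac18\sqrt{\delta T/m}$ would not improve its order.

For $m\ge8$ and $\delta T\ge4^m$, the choice $P=1$, $R=2^{m-8}$ shows that any horizon-free bound is at least $2^{m-8}$, in line with Bárány (1979). This order is attainable with exact validity. Full and empty sets can hold the surplus of each of the at most $2^{m-1}$ membership patterns in $[0,1)$.

**Theorem 4.2.** *Let $\mathcal F$ be the affine functions on $[0,1]^{d-1}$, where $4\le d\le\delta T$. Let $\epsilon\in(0,1]$ and $L=\log(\delta T/\epsilon)$, and suppose $\delta T\ge(512\,dL)^2$. An adaptive adversary can force some coordinate function $f$ to end with*

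$$W_T(f)<-\epsilon\qquad\text{or}\qquad W_T(f)\ge\tfrac1{64}\sqrt{\delta dTL}.$$

Under these conditions, Theorems 3.1 and 4.2 show that the minimax surplus at tolerance $\epsilon$ is $\Theta\big(\sqrt{\delta dT\log(\delta T/\epsilon)}\big)$.

## References

Angelopoulos, A. N., Jordan, M. I., and Tibshirani, R. J. Gradient equilibrium in online learning: Theory and applications. arXiv:2501.08330, 2025.

Bárány, I. On a class of balancing games. *J. Combin. Theory A*, 1979.

Barlow, R. E. and Proschan, F. *Statistical Theory of Reliability and Life Testing*. 1975.

Bastani, O., Gupta, V., Jung, C., Noarov, G., Ramalingam, R., and Roth, A. Practical adversarial multivalid conformal prediction. *NeurIPS*, 2022.

Batson, J., Spielman, D. A., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

Ben-David, S., Pál, D., and Shalev-Shwartz, S. Agnostic online learning. *COLT*, 2009.

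Bharti, B., Pal, A., Teneggi, J., and Sulam, J. Parameter-free and group conditional online conformal prediction. arXiv:2606.00419, 2026.

Brakensiek, J. and Guruswami, V. Redundancy is all you need. *STOC*, 2025.

Bubeck, S. and Eldan, R. The entropic barrier: A simple and optimal universal self-concordant barrier. *COLT*, 2015.

Cohen, M. B., Musco, C., and Pachocki, J. Online row sampling. *APPROX*, 2016.

Gibbs, I. and Candès, E. J. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.

Gibbs, I., Cherian, J. J., and Candès, E. J. Conformal prediction with conditional guarantees. *J. R. Stat. Soc. B*, 2025. arXiv:2305.12616.

Gui, Y., Barber, R. F., and Ma, C. The cost of enforcing long-run coverage: A phase transition in online conformal prediction. arXiv:2611.21542, 2026.

Güler, O. Barrier functions in interior point methods. *Math. Oper. Res.*, 1996.

Gupta, V., Jung, C., Noarov, G., Pai, M. M., and Roth, A. Online multivalid learning: Means, moments, and prediction intervals. arXiv:2101.01739, 2021.

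Liu, M. The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646, 2026.

Lyu, L. and Cheung, W. C. Normalization is enough: An improved algorithm for online group-wise conformal prediction. *ICML Workshop on Statistical Frameworks for Uncertainty in Agentic Systems*, 2026.

Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.

Ramalingam, R., Kiyani, S., and Roth, A. The relationship between no-regret learning and online conformal prediction. *ICML*, 2025.

Rockafellar, R. T. and Uryasev, S. Optimization of conditional value-at-risk. *J. Risk*, 2000.

Russo, D. and Van Roy, B. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

Spencer, J. Balancing games. *J. Combin. Theory B*, 1977.

Vovk, V., Takemura, A., and Shafer, G. Defensive forecasting. *AISTATS*, 2005.

## A. Concluding Remarks

Exact group-wise validity needs no assumption on the stream beyond bounded scores, and it is compatible with vanishing over-coverage and regret. Its worst-case price grows as the square root of the number of groups, or of the dimension of the class of shifts.

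Several questions remain open. We do not have a polynomial-time algorithm for the whole of Theorem 3.1. Our lower bounds concern worst-case families and adaptive covariates, and randomized algorithms may do better against oblivious streams. For groups, we have not matched the bounds throughout $2^{m-7}<\delta T<4^m$. We also do not know whether $B$ in Theorem 3.4 can be made polylogarithmic in $T$ for every family.

## B. Proof for Theorem 3.1

Let $\xi_t=\delta_t-o_t$, so that $e_t=\xi_t+\delta u_t$. We abbreviate $z_t(q_t)$ to $z_t$, and let

$$\Lambda=\{2^{-j}:j=0,\dots,\lceil\log_2(\delta T)\rceil\}.$$

### B.1. The Threshold Search

**Lemma B.1.** *For any margin rule, the total weight in Algorithm 1 never increases. If $B\ge1$ is at least the logarithm of the number of tests, every test satisfies*

$$\sum_{s\le t}z_s\xi_s\le B+\delta\sum_{s\le t}z_s^2. \tag{3}$$

*If $\lambda v$ is a test for every $\lambda\in\Lambda$, then for every $N\ge\sum_{s\le t}v_s^2$,*

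$$\sum_{s\le t}v_s\xi_s\le3\sqrt{\delta BN}+2B. \tag{4}$$

*Proof.* If $o$ is Bernoulli with mean $\delta_t$, then $\delta_t-o$ has mean zero and variance at most $\delta$. Since $e^x\le1+x+x^2$ on $[-1,1]$, every $q$ satisfies

$$(1-\delta_t)\Phi_t(q,0)+\delta_t\Phi_t(q,1)\le\sum_zM_{t-1}(z).$$

In each case of step 3, $\Phi_t(q_t,o_t)$ is at most the left side at $q=q_t$. Indeed, either $\delta_t=o_t=0$, or the forced outcome has the smaller value, or the two values agree. So the total weight never increases. In particular $M_t(z)\le e^B$, which is (3).

Let $Q=\sum_{s\le t}v_s^2\le T$. By (3), $\sum v_s\xi_s\le B/\lambda+\delta\lambda Q$ for all $\lambda\in\Lambda$. If $\delta Q\le B$, take $\lambda=1$. Otherwise $\lambda^*=\sqrt{B/(\delta Q)}$ lies in $[(\delta T)^{-1/2},1)$, and we take $\lambda\in\Lambda\cap(\lambda^*/2,\lambda^*]$. ∎

Say that $f$ is *tested against* $h$ if $\lambda f(X_t)$ and $\lambda f(X_t)(q-h_t)/2$ are tests for all $\lambda\in\Lambda$. In that case (4) and $q_s-h_s\le1$ give

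$$\max\Big\{W_t(f),\ \sum_{s\le t}f(X_s)e_s(q_s-h_s)\Big\}\le6\sqrt{\delta BN_t(f)}+4B+\delta\sum_{s\le t}f(X_s)u_s. \tag{5}$$

### B.2. The Barrier and Part (a)

We use Prékopa's theorem (1973): integrating a log-concave function over some of its variables yields a log-concave function. The comparison with an exponential law in the next proof is classical (Barlow and Proschan, 1975).

**Lemma B.2.** *Suppose $Z(w)<\infty$, and let $x\in\mathcal X$. Let $\ell$ be the mean of $\langle\theta,\phi(x)\rangle$ under the density $e^{-\langle\theta,w\rangle}/Z(w)$ on $K$. Then $0<\ell<\infty$, and*

$$Z(w+a\phi(x))\le\frac{Z(w)}{1+a\ell}\quad\text{for all }a>-1/\ell, \tag{6}$$

$$0\le\langle\theta,\phi(x)\rangle\le\ell\,\langle\theta,w\rangle\quad\text{for all }\theta\in K. \tag{7}$$

*Proof.* Since $\mathcal F$ contains the constants, $\phi(x)\ne0$. Hence $V=\langle\theta,\phi(x)\rangle$ is positive almost surely. Its tail $F(y)=\mathbb P(V>y)$ is log-concave by Prékopa's theorem, and $F(0)=1$. So $F$ decays at least exponentially, and $0<\ell<\infty$.

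The function $\log F(y)+y/\ell$ is concave and vanishes at $0$. Also, $\Delta(y)=F(y)-e^{-y/\ell}$ integrates to zero over $[0,\infty)$. Thus there is a finite $y_0$ such that $\Delta\ge0$ before $y_0$ and $\Delta\le0$ after it. For every real $a$, the function $y\mapsto-ae^{-ay}$ is nondecreasing. Therefore, for $a>-1/\ell$,

$$\mathbb E e^{-aV}-\frac1{1+a\ell}=\int_0^\infty(-ae^{-ay})\Delta(y)\,dy\le-ae^{-ay_0}\int_0^\infty\Delta(y)\,dy=0 .$$

This is (6).

If $Z(w')<\infty$, then $\langle\theta,w'\rangle\ge0$ on $K$. Otherwise the integrand would exceed $1$ on an open subcone. Apply this to $w'=w+a\phi(x)$ and let $a\downarrow-1/\ell$ to obtain (7). ∎

A miss can occur only when $u_t<1$, that is, when $\ell_t<1/4$. Thus $e_t>-1/\ell_t$ in every round. By (6) and induction, $Z(w_t)$ stays finite, so the algorithm is well defined.

Let $f\in\mathcal F_1$ have coordinates $\theta$. Then $\langle\theta,w_0\rangle\le\epsilon$ and

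$$W_t(f)=\langle\theta,w_t\rangle-\langle\theta,w_0\rangle\ge-\epsilon .$$

Now suppose $f$ takes no value in $(0,\epsilon)$. Its surplus decreases only on a miss with $f(X_t)\ge\epsilon$. In such a round, (7) gives $\langle\theta,w_{t-1}\rangle\ge4f(X_t)$. Hence $W_t(f)\ge3f(X_t)-\epsilon>0$. This proves (a).

We also bound the growth of the barrier. If $\theta\in K$ represents $f$, then

$$\sup f\le2\sum_j\theta_j=(2d/\epsilon)\langle\theta,w_0\rangle .$$

So $\langle\theta,w_t\rangle\le\kappa\langle\theta,w_0\rangle$ on $K$, where $\kappa=1+2d\delta T/\epsilon$. It follows that $Z(w_T)\ge Z(\kappa w_0)=\kappa^{-d}Z(w_0)$. Combining this with (6) and $d\le\delta T$,

$$\sum_{t\le T}\log(1+e_t\ell_t)\le d\log\kappa=O(D). \tag{8}$$

### B.3. The Tests and Proof for Lemma 3.2

Let $\mathcal N\subseteq\mathcal F_1$ be a net of radius $1/(\delta T)$ in the supremum norm. By the usual volume bound, we may take $|\mathcal N|\le(3\delta T)^d$. Test every $f\in\mathcal N$ against every $h\in\mathcal H\cup\mathcal N$. Add one further test $-b_t$, where $b_t=0$ if $u_t=1$, and otherwise

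$$b_t=\log\frac{1+\delta\ell_t}{1-(1-\delta)\ell_t}\in\Big[0,\tfrac43\ell_t\Big].$$

With these tests we may take $B=O(D)$.

Consider a round with $u_t<1$, so that $u_t=4\ell_t$. Any function of the binary outcome is affine in $\xi_t$. In particular,

$$\log(1+e_t\ell_t)=\mathbb E\log\big(1+(\delta-o)\ell_t\big)+b_t\xi_t ,$$

where $o$ is an auxiliary Bernoulli variable with mean $\delta_t$. We have $\mathbb E(\delta-o)=4\delta\ell_t$ and $\mathbb E(\delta-o)^2\le\delta^2+\delta(1-\delta)^2\le\delta$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the expectation is at least $3\delta\ell_t^2$.

Applying (3) to the test $-b_t$ gives

$$\sum_tb_t\xi_t\ge-B-2\delta\sum_{t:u_t<1}\ell_t^2 .$$

Therefore

$$\sum_{t:u_t<1}\log(1+e_t\ell_t)\ge\frac\delta{16}\sum_{t:u_t<1}u_t^2-B .$$

A round with $u_t=1$ is covered, so it contributes at least $\log(1+\delta/4)\ge\delta/16$ to the sum in (8). Hence

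$$\delta\sum_{t\le T}u_t^2\le16(d\log\kappa+B)=O(D). \qquad\blacksquare$$

### B.4. Parts (b) and (c)

By Cauchy–Schwarz and Lemma 3.2,

$$\delta\sum_{s\le t}f(X_s)u_s\le C\sqrt{\delta DN_t(f)}.$$

So for every tested pair, both quantities on the left of (5) are $O(\sqrt{\delta DN_t(f)}+D)$.

Since $W_t(G_0)\ge0$, we have $\sum_{s\le t}|e_s|\le2\delta T$. Replace $f$, and also $h$ if $h\in\mathcal F_1$, by a nearest net point. This changes those two quantities by at most $6$, and changes $\delta N_t(f)$ by at most $1$. The same bound therefore holds for all $f\in\mathcal F_1$ and $h\in\mathcal H\cup\mathcal F_1$. Together with (1), this proves (b) and (c) when $\delta N_t(f)\ge D$.

When $\delta N_t(f)<D$, we have $W_t(f)\le\delta N_t(f)\le\sqrt{\delta DN_t(f)}$. Moreover,

$$\mathrm{Reg}_t(f,h)\le2\sum_{s\le t}f(X_s)|e_s|\le4\delta N_t(f)-2W_t(f),$$

and part (a) completes the proof. ∎

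**A cheaper barrier for groups.** Indicators satisfy $f=f^2$, so for them the integral in (2) can be avoided. Set

$$A_0=I/d,\qquad A_t=A_{t-1}+e_t\phi(X_t)\phi(X_t)^\top,\qquad \ell_t=\phi(X_t)^\top A_{t-1}^{-1}\phi(X_t).$$

The matrices stay positive definite, and $\det A_t=(1+e_t\ell_t)\det A_{t-1}$ replaces (6). Cauchy–Schwarz gives $f(X_t)^2\le\ell_t\,\theta^\top A_{t-1}\theta$, which replaces (7). Finally, $A_t\preceq(1+4d^2\delta T)A_0$ gives (8) with $\kappa=1+4d^2\delta T$.

The same argument then yields exact validity for every group in the span. It also yields (b) and (c) for the tested pairs, with $D=d\log(\delta T)+B$. Given $\phi$, this margin costs $O(d^2)$ operations per round.

## C. Proofs for Theorems 3.3 and 3.4

### C.1. Proof for Theorem 3.3

Let $\lambda=\sqrt{m/(\delta T)}\le1$. Call round $t$ *guarded* if some group containing $X_t$ has $W_{t-1}(G)<1$. Set $u_t=1$ in guarded rounds and $u_t=\lambda$ otherwise. A group can then suffer a miss only when its surplus is at least $1$, so the algorithm is exactly valid.

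For each group, use the three tests

$$-\lambda G(X_t),\qquad\lambda G(X_t),\qquad\lambda G(X_t)(q-h_t)/2 .$$

In an unguarded round with $X_t\in G$, the weight of the first test is multiplied by $e^{-\lambda\xi_t-\delta\lambda^2}=e^{-\lambda e_t}$. In a guarded round with $X_t\in G$, we modify step 4 to multiply it by $e^{-\lambda\delta}$, which is at most the usual factor $e^{-\delta\lambda^2}$. This weight therefore always equals $e^{-\lambda W_t(G)}$. The total weight starts at $3m$ and still never increases.

In a guarded round $\xi_t=0$, so no weight grows. The weight of the first test of a group that triggered the guard falls by at least $e^{-\lambda}(1-e^{-\lambda\delta})\ge\lambda\delta/4$. There are thus at most $12m/(\lambda\delta)$ guarded rounds, and

$$\delta\sum_tu_t\le12m/\lambda+\delta\lambda T=13\sqrt{\delta mT}.$$

The other two tests satisfy (3) with $B=\log(3m)\le2m$. Hence

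$$\sum_{s\le t}G(X_s)\xi_s\le3\sqrt{\delta mT},\qquad \sum_{s\le t}G(X_s)\xi_s(q_s-h_s)\le6\sqrt{\delta mT}.$$

Adding the margins and using (1) proves both bounds. ∎

### C.2. Proof for Theorem 3.4

If $c\ge T$, present a chain of length $T$. Each $X_t$ is the first member of some group, so exact validity requires covering it. From now on, assume $c<\infty$.

**A finite set of experts.** We follow the construction of Ben-David et al. (2009). For $I\subseteq\{1,\dots,T\}$, call round $t$ *open* if some group contains $X_t$ but no $X_s$ with $s\in I$ and $s<t$. The expert $E^I$ outputs $1$ on open rounds outside $I$, and $0$ otherwise.

Given $G$, build $I$ in time order by inserting each open round with $X_t\notin G$. These points form a chain, so $|I|\le c$. Every round with $X_t\in G$ is open, with $G$ itself as the witness. Thus $E^I$ agrees with $G$ on the stream.

Let $\mathcal E$ be the smaller of $\mathcal G$ and $\{E^I:|I|\le c\}$, so $|\mathcal E|\le\min\{m,(T+1)^c\}$. Test each $E\in\mathcal E$ against $h$, and add the tests $-\lambda E_t$ for $\lambda\in\Lambda$. Let $B=\log(3|\Lambda||\mathcal E|)$, and use the margin

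$$u_t=\min\Big\{1,\ 5\sqrt{B/(\delta n_t)}\Big\},\qquad n_t=\min_{G\ni X_t}N_t(G).$$

**Validity.** Fix $G$ and $t$, and write $N=N_t(G)$. Every round $s\le t$ of $G$ has $n_s\le N$. If $\delta N\le25B$, all these rounds are covered. Otherwise, (4) gives

$$W_t(G)\ge5\sqrt{\delta BN}-3\sqrt{\delta BN}-2B\ge0 .$$

**Tightness and regret.** We claim that at most $kc$ rounds have $n_s\le k$. Each such round has a witness group containing at most $k-1$ earlier rounds. Color these rounds in time order with $k$ colors, giving each a color unused by the earlier rounds in its witness. Every color class is a chain, which proves the claim.

The $j$-th smallest value of $n_s$ among the rounds of $G$ is therefore at least $j/c$. Hence

$$\delta\sum_{s\le t}G(X_s)u_s\le5\sqrt{\delta B}\sum_{j\le N}\sqrt{c/j}\le10\sqrt{\delta cBN}.$$

If $\delta N\ge B$, then (5) and (1) give the stated bound. If $\delta N<B$, every round of $G$ is covered, and both quantities are at most $\delta N\le\sqrt{\delta BN}$. ∎

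## D. Proofs for Section 4

### D.1. The Adversary

Both proofs use the same strategy, with parameters $P,R\ge1$ satisfying $128PR^2\le\delta T$. The adversary plays $P$ phases. Let $y$ be the sum of $e_s$ over the rounds of the current phase so far. The phase ends when $y\ge R$.

During a phase, $X_t$ has a *marker* coordinate equal to $1$. Its other coordinates encode the phase and the number

$$a_t=\lfloor8(y+R)\rfloor/8 .$$

A *violation* means that some coordinate function has surplus below the tolerance in the theorem. After a violation, or after phase $P$, the adversary presents the origin in all remaining rounds. This freezes the surplus of every coordinate function.

We will choose the encodings so that, as long as there is no violation,

$$y\ge-R\qquad\text{and}\qquad\sum_se_sa_s\ge-4R^2, \tag{9}$$

where the sum runs over the phase rounds so far. In particular, $0\le a_t<2R$.

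**Lemma D.1.** *If there is no violation, all $P$ phases end by round $T$. The marker then has final surplus at least $PR$.*

*Proof.* In each round of a phase,

$$\tfrac12(y+R+e_t)^2-\tfrac12(y+R)^2=e_ta_t+e_t(y+R-a_t)+\tfrac12e_t^2\ge e_ta_t+\tfrac1{16}o_t .$$

Here we used $0\le y+R-a_t<1/8$, and $|e_t|\ge1/2$ on a miss.

We always have $-R\le y\le3R/2$, so the left side sums to at most $3R^2$ over one phase. By (9), the phases contain at most $16(3PR^2+4R^2)\le112PR^2$ misses.

Suppose phase $P$ has not ended by round $T$. Then all $T$ rounds belong to phases, and the number of misses is

$$\delta T-\sum_{s\le T}e_s\ge128PR^2-\tfrac32PR>112PR^2,$$

a contradiction. ∎

### D.2. Proof for Theorem 4.1

Give each phase its own coordinate, equal to $1$ exactly during that phase. Write the integer $8a_t<16R$ in binary, using $k=\lceil\log_2(16R)\rceil$ further coordinates with groups $H_0,\dots,H_{k-1}$. With the marker, this takes $P+k+1\le m-1$ coordinates. Unused coordinates are zero.

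If there is no violation, every coordinate group has surplus at least $-R$. For the current phase, this says $y\ge-R$. For the binary digits, it gives

$$\sum_se_sa_s=\sum_{j<k}2^{j-3}W_t(H_j)\ge-2^{k-3}R\ge-4R^2 .$$

So (9) holds, and Lemma D.1 proves the theorem. ∎

### D.3. Proof for Theorem 4.2

Let $J=\lceil L/8\rceil$, $P=(d-3)J$ and $R=\sqrt{\delta T/(128P)}$. Since $L\ge1$ and $d\ge4$, we have $dL/32\le P\le dL$. The assumption on $\delta T$ gives $R\ge2(\delta T)^{1/4}$. Hence

$$\epsilon\,4^{J-1}\le\epsilon\,e^{L/4}\le(\delta T)^{1/4}\le R/2 .$$

Index the phases by pairs $(j,k)$ in lexicographic order, where $1\le j\le d-3$ and $1\le k\le J$. In phase $(j,k)$, present the point with

$$x_j=4^{k-J},\qquad x_{d-2}=a_t/(2R),\qquad x_{d-1}=1,$$

and all other coordinates zero. The last coordinate is the marker.

Suppose there is no violation. The coordinate $x_{d-2}$ gives $\sum_se_sa_s\ge-2R\epsilon\ge-4R^2$. Each completed phase has total surplus at most $3R/2$, so during phase $(j,k)$,

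$$-\epsilon\le W_t(x_j)\le4^{k-J}y+\tfrac32R\sum_{k'<k}4^{k'-J}\le4^{k-J}(y+R/2).$$

Thus $y\ge-R/2-\epsilon4^{J-1}\ge-R$, and (9) holds. By Lemma D.1,

$$W_T(x_{d-1})\ge PR=\sqrt{\delta TP/128}\ge\tfrac1{64}\sqrt{\delta dTL}. \qquad\blacksquare$$
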